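# Game of Routes: Dynamic Reward Design in Atomic Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a designer who repeatedly posts one anonymous reward per resource in an atomic congestion game with strictly increasing costs, and who observes the players as they take arbitrary better response steps. For $n$ unit-weight players in any network with vertex set $V$, the designer can force, from any initial routes and within $n^2|V|$ rounds, a flow that is at most a given feasible target flow on every edge. In particular, a given socially optimal flow is reached exactly, which fixed tolls cannot guarantee. Polynomially many rounds also suffice for unknown integer costs, provided individual steps are observed. Beyond networks, every configuration can be forced in finitely many rounds if costs are continuous, no strategy of a player contains another of its strategies, and the weights are distinct and sufficiently close.

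## 1 Introduction

A price cannot choose who responds to it. When a road becomes cheaper, every driver who can use it sees the same offer. The first to accept changes the congestion for the others, who may then move in turn. With finitely many unsplittable players, this process can stop in many different equilibria, and in general no fixed tolls make all of them optimal [4].

Spiegelman, Keidar and Tennenholtz [15] found a way around this in their Game of Coins. Their designer changes the rewards, waits for the miners to settle, and changes the rewards again. This leads miners of distinct powers from any equilibrium to any other, whichever better response steps they take. However, each of their players picks a single resource, and all players pick from the same set.

We ask whether dynamic reward design also works when players choose routes or other sets of resources. Two difficulties arise. First, rewarding a route rewards each of its parts, and so attracts players who were meant to stay. Second, players of equal weight cannot be told apart by any price, so the wrong player may always accept the offer.

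Our main result overcomes both difficulties in every network. We construct rewards under which exactly one player switches between two chosen path segments. We cannot choose that player, so we revise the plan instead: if a player we have already placed takes the new segment, the segment it vacates is reassigned to the player we meant to move.

Our contributions, all for strictly increasing costs, are the following.

1. In every unit-weight network game, a designer who knows the costs and sees the routes can force a flow that is edge by edge at most any given feasible flow. This takes $O(n^2|V|)$ rounds of one step each. The flow equals the target if the target is socially optimal or the network is directed and acyclic (Section 3).
2. If the costs are unknown integers bounded by $U$ and the designer sees each step, $O(n^3|E||V|\log(|E|U))$ rounds suffice (Section 4).
3. With equal weights, some equilibria cannot be forced. With distinct weights, every configuration can be forced in two settings (Section 5). The first is the Game of Coins in which each miner can mine only some coins, a case left open in [15]. The second allows arbitrary strategy sets without nested strategies, given continuous costs and sufficiently close weights.

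### 1.1 Related work

For nonatomic players, fixed tolls enforce every minimal feasible flow [6], and prices that follow the congestion lead evolutionary dynamics to the optimum [14]. For unsplittable players, Fotakis and Spirakis [7] make the optimum the unique equilibrium in symmetric series-parallel networks. Caragiannis et al. [4] show that optimal taxes need not exist even in simple linear games. The load-dependent taxes of [3, 12] attain a Bell-number price of anarchy for polynomial costs, and Paccagnan and Gairing [12] show that beating this factor in general congestion games is NP-hard. Our target is given as input, so we address only the task of getting the players there. To our knowledge, no earlier anonymous scheme does this exactly in general networks against arbitrary better responses.

Other work steers players by payments that depend on the player or on the whole profile [9, 11, 16], or by advice that some players obey [1]. Our designer posts one number per resource.

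We borrow several ideas. The round structure, and the use of a weight threshold to keep heavier players still, come from [15]. Rewards that cancel current costs resemble the cost-balancing tolls of [7]. Cutting away cost functions that contradict observed behavior is the method of Bhaskar et al. [2], who treat splittable flow. The induction in Section 5 follows the order of Kruskal's algorithm [10].

## 2 Model

A game has players $1,\dots,n$ and a set $E$ of $m$ resources. Player $p$ has a weight $w_p>0$ and a set $S_p$ of strategies. A strategy is a subset of $E$, identified with its vector in $\{0,1\}^E$. Resource $e$ has a strictly increasing cost $c_e:[0,\infty)\to[0,\infty)$. We fix $g>0$ such that $c_e(k+1)-c_e(k)\ge g$ for all $e$ and $k=0,\dots,n$.

A *configuration* $s=(s_1,\dots,s_n)$ has *load* $x(s)=\sum_p w_ps_p$. Under a *reward vector* $r\in\mathbb R^E_{\ge0}$, player $p$ pays $\sum_{e\in s_p}(c_e(x_e(s))-r_e)$ per unit of weight. The social cost is $\sum_e x_ec_e(x_e)$ and excludes rewards.

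A *move* of $p$ is a vector $z=b-a$ with $a\ne b\in S_p$. It is *available* in $s$ if $s_p+z\in S_p$, and its *gain* is the resulting decrease in $p$'s payment per unit of weight. A *better response step* is an available move with positive gain. A configuration with no such step is *stable*, or an equilibrium. With unit weights, every step decreases $\Phi(x)-r\cdot x$ by its gain, where $\Phi(x)=\sum_e\sum_{k=1}^{x_e}c_e(k)$ [13]. Hence every sequence of steps is then finite.

In a *round*, the designer sees the configuration and posts a reward vector. The players then take better response steps, one at a time and chosen by an adversary, until the configuration is stable. The designer can *force* a set of configurations from $s$ if it can ensure that all rounds terminate and that the configuration is in the set after finitely many rounds. Except in Section 4, the designer knows the game.

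In a *network game*, $E$ is the edge set of a multigraph on vertices $V$, whose edges may be directed or undirected. Each player has an origin, a destination and a set of permitted edges. Its strategies are all simple origin–destination paths along permitted edges.

We write $z\sqsubseteq d$ if $z_e\in\{0,d_e\}$ for all $e$. A move $d$ is *elementary* if no player has a move $z\sqsubseteq d$ other than $d$. The negative of a move is a move, so $-d$ is then elementary too.

## 3 Reward design: reaching a target flow

In this section all weights are 1.

**Fixed rewards do not suffice.** We first illustrate the limitation established in [4]. Take five parallel links with cost $c(x)=x$, and one player for each pair of links, permitted to use only that pair. The optimal load is 2 on every link. Given any $r\in\mathbb R^5$, let $a\ne b$ be links of largest and smallest reward. Place player $\{a,b\}$ on $b$. For every other link $v$, place $\{a,v\}$ on $a$ and $\{b,v\}$ on $v$. Place the last three players one per remaining link. Now $a$ has load 3, $b$ has load 1, and the others have load 2.

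If $r_a-r_b\le1$, this suboptimal configuration is stable. Otherwise its value of $\Phi(x)-r\cdot x$ is below that of the optimal load, so a minimizer of this function is a suboptimal equilibrium.

Changing the rewards removes this limitation.

**Theorem 1.** *Consider a unit-weight network game and a target configuration $u$. From every initial configuration, the designer can force a configuration $s$ with $x(s)\le x(u)$ in at most $(|V|-1)\,n(n+1)/2$ rounds, each consisting of exactly one step. If the network is directed and acyclic, then $x(s)=x(u)$.*

### 3.1 Reward design algorithm

For a load $x$ and a vector $d\in\{0,\pm1\}^E$ with $x+d\in\{0,\dots,n\}^E$, define

$$
\bar r_e(x,d)=\begin{cases}c_e(\max\{x_e,\,x_e+d_e\})&\text{if }d_e\ne0,\\[2pt] \tfrac12\big(c_e(x_e)+c_e(x_e+1)\big)&\text{if }d_e=0.\end{cases}
$$

These rewards make changes between $x$ and $x+d$ free, and all other changes costly.

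**Observation 1.** *Under $\bar r(x,d)$, a move $z$ available at load $x$ has gain $0$ if $z\sqsubseteq d$, and gain at most $-g/2$ otherwise. The same holds at load $x+d$, with $-d$ in place of $d$.*

*Proof.* The gain is a sum over the resources entered or left. A resource with $d_e=0$ contributes at most $-g/2$ in either case. For $d_e\ne0$, let $h=\max\{x_e,x_e+d_e\}$, so the current load of $e$ is $h-1$ or $h$. A change between these two values contributes $0$. A change from $h$ to $h+1$, or from $h-1$ to $h-2$, contributes at most $-g$. ∎

For $d\ne 0$, let $r(x,d)$ be obtained from $\bar r(x,d)$ by adding $d_kg/4$ to the reward of one resource $k$ with $d_k\ne0$. It is nonnegative because $c_k(1)\ge g$.

**Lemma 1.** *Let $d$ be an elementary move available to some player in a configuration with load $x$. Under $r(x,d)$, the move $d$ has gain $g/4$ at load $x$. Every other move at load $x$, and every move at load $x+d$, has gain at most $-g/4$. Hence the round consists of exactly one step, in which some player makes the move $d$.*

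*Proof.* The added term changes each gain by at most $g/4$. It raises the gain of $d$ by $g/4$ and lowers the gain of $-d$ by $g/4$. Since $d$ and $-d$ are elementary, Observation 1 bounds all other gains by $-g/2+g/4$. ∎

We now choose the moves. Let $P\ne Q$ be strategies of one player, leading from $o$ to $t$. Think of $P$ as its current path and $Q$ as its planned path. We write $P[v,v']$ for a subpath.

Let $v$ be the last vertex of the longest common initial subpath of $P$ and $Q$. Let $v'$ be the first vertex after $v$ on $Q$ that lies on $P$. Since $Q$ is simple, $v'$ comes after $v$ on $P$ as well. Let $v''$ be the first vertex after $v$ on $P[v,v']$ that lies on $Q[v',t]$. Define

$$
d(P,Q)=Q[v,v']-P[v,v'],\qquad \operatorname{rev}(P,Q)=P[o,v'']+Q[v'',t].
$$

The first is the switch we offer. The second is the revised plan, used when a player who has already been placed accepts the offer.

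**Algorithm 1: dynamic reward design in a network**

```
for i = 1, ..., n do
    Q ← u_i
    while s_i ≠ Q do
        P ← s_i
        run a round with rewards r(x(s), d(P,Q))
        let q be the player who moved, and update s
        if q < i then Q ← rev(P,Q)
```

### 3.2 Proof

**Claim 2.** *Let $d=d(P,Q)$ and $Q'=\operatorname{rev}(P,Q)$.*

1. *$P+d$ is a strategy of the player, and $d$ is elementary.*
2. *$Q'$ is a strategy of the player and $Q'\le Q-d$, with equality in a directed acyclic network.*
3. *Each of the pairs $(P+d,Q)$ and $(P,Q')$ has a longer common initial subpath than $(P,Q)$.*

*Proof.* (1) The interior of $Q[v,v']$ avoids $P$, and the two paths leave $v$ by different edges. So $P+d$ is a simple path, and the support of $d$ is a simple cycle when directions are ignored (possibly two parallel edges). Any move $z$ of any player is the difference of two paths with the same ends, so every vertex meets an even number of edges in its support. The only nonempty subset of a cycle with this property is the whole cycle. Thus $z\sqsubseteq d$ implies $z=d$.

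(2) The subpath $P[o,v]=Q[o,v]$ avoids $Q[v',t]$ because $Q$ is simple. The vertices of $P$ strictly between $v$ and $v''$ avoid it by the choice of $v''$. Hence $Q'$ is a simple path along permitted edges, and

$$
Q'\le Q[o,v]+P[v,v']+Q[v',t]=Q-d .
$$

In a directed acyclic network, $v''\ne v'$ would close a directed cycle. So $v''=v'$ and equality holds.

(3) The first pair agrees up to $v'$ and the second up to $v''$. Both vertices come after $v$. ∎

*Proof of Theorem 1.* By Claim 2(1) and Lemma 1, in every round exactly one player $q$ moves, and its move is $d=d(P,Q)$. We show that throughout stage $i$,

$$
\sum_{p<i}s_p+Q\ \le\ \sum_{p\le i}u_p. \tag{1}
$$

This holds at the start of stage 1. A stage ends with $s_i=Q$, so (1) carries over to the start of the next stage. Within a stage there are three cases.

- If $q>i$, neither side of (1) changes, and neither do $P$, $Q$ and $d$. Call such a round *idle*.
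- If $q=i$, neither side of (1) changes, and $P$ becomes $P+d$.
- If $q<i$, the sum on the left changes by $d$, and $Q$ is replaced by $Q'\le Q-d$. So (1) is preserved.

By Claim 2(3), every non-idle round lengthens the common initial subpath of $s_i$ and $Q$. A stage therefore has at most $|V|-1$ such rounds. A player cannot make the same move twice in succession, so each non-idle round is immediately preceded by at most $n-i$ idle ones. Thus stage $i$ ends within $(|V|-1)(n-i+1)$ rounds, and summing over $i$ gives the bound.

At the end of stage $n$, (1) reads $x(s)\le x(u)$. In a directed acyclic network, (1) remains an equality throughout. ∎

### 3.3 Consequences

**Corollary 1.** *In a unit-weight network game, from every initial configuration:*

1. *If $u$ minimizes the social cost, Algorithm 1 reaches the load $x(u)$, and one fixed reward vector keeps the players there.*
2. *If $u$ minimizes $\Phi$, Algorithm 1 reaches an equilibrium of the original game with load $x(u)$, so all rewards can then be withdrawn.*
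3. *In a directed acyclic network, all rewards can be replaced by nonnegative tolls.*

*Proof.* The social cost and $\Phi$ are strictly increasing in each load, so in the first two cases $x(s)\le x(u)$ implies equality. By Observation 1, $s$ is stable under $\bar r(x(s),0)$. A minimizer of $\Phi$ is stable without rewards.

For the third part, number the vertices by a topological order $\pi$. Subtract $L(\pi(v')-\pi(v))$ from the reward of each edge $(v,v')$, where $L=\max_e r_e$. All rewards become nonpositive. All paths of a given player change in cost by the same amount, so no gain changes. ∎

The same algorithm handles other strategy sets, such as perfect matchings of a graph.

**Proposition 1.** *Suppose weights are 1 and $S_p=\{a\in\{0,1\}^E: Ma=b_p\}$, with one matrix $M$ for all players. Then the load of any configuration can be forced exactly, from every initial configuration, in at most $mn(n+1)/2$ rounds.*

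*Proof.* Let $d(P,Q)$ be a fixed nonzero vector $d\sqsubseteq Q-P$ with $Md=0$ and minimal support, and let $\operatorname{rev}(P,Q)=Q-d$. All moves lie in the kernel of $M$, so $d$ is elementary. Both $P+d$ and $Q-d$ are strategies of the player. The proof of Theorem 1 now applies with equality in (1), since every non-idle round reduces the Hamming distance between $s_i$ and $Q$. ∎

## 4 The designer need not know the costs

The rewards above are computed from the costs. We now use the margin in Lemma 1 to learn from each round that does not go as predicted.

**Theorem 2.** *Consider a unit-weight network game in which the values $c_e(0),\dots,c_e(n+1)$ are unknown integers in $[0,U]$. Suppose the designer knows $U$ and the rest of the game, and sees every step. For any target $u$ and any initial configuration, within $O(n^3m|V|\log(mU))$ rounds it can force a configuration $s$ with $x(s)\le x(u)$ and find rewards under which $s$ is stable.*

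*Proof.* View a cost table as a point of $\mathbb R^D$, where $D=m(n+2)$, and let $c$ be the true table. The designer maintains a convex body $K$ that contains the cube $C=c+[0,\frac1{16m}]^D$. Initially $K=[0,U+1]^D$.

Let $\hat c$ be the centroid of $K$. If $\hat c_e(k+1)-\hat c_e(k)<\frac12$ for some $e$ and $k$, intersect $K$ with the halfspace in which this difference is at least $\frac12$, and start again. This halfspace contains $C$.

Otherwise, run Algorithm 1 from the current configuration as if the costs were $\hat c$, with $g=\frac12$. Follow it by one round with rewards $\bar r(x(s),0)$, also computed from $\hat c$. If every round goes as Lemma 1 and Observation 1 predict, we are done.

If not, consider the first departure from the prediction. With the posted rewards fixed, the gain of a given move in a given configuration is an affine function $\gamma$ of the cost table. It has at most $m$ nonzero coefficients, each $\pm1$, so on $C$ it differs from $\gamma(c)$ by at most $\frac1{16}$. There are two cases.

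- A player makes a move with $\gamma(\hat c)\le-\frac18$. Then $\gamma(c)>0$, and we intersect $K$ with $\{\gamma\ge-\frac1{16}\}$.
- Nobody moves, although the offered switch has $\gamma(\hat c)=\frac18$. Then $\gamma(c)\le0$, and we intersect $K$ with $\{\gamma\le\frac1{16}\}$.

In either case, let the round finish and start again.

Every cut keeps $C$ and excludes $\hat c$. By Grünbaum's theorem [8], a halfspace that excludes the centroid of a convex body contains at most $2/3$ of its volume. So there are $O(D\log(mU))$ cuts, and each attempt uses $O(n^2|V|)$ rounds. ∎

The theorem bounds the number of rounds. A round in which the prediction fails may contain many steps.

## 5 Reward design: reaching a target configuration

So far we have controlled the loads, but not which player carries them. This matters when rewards are withdrawn, because two configurations with the same load need not both be stable. With equal weights, the limitation is unavoidable.

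**Proposition 2.** *There is a two-player unit-weight game with equilibria $s$ and $u$ such that, from $s$, the designer cannot force the set of equilibria with load $x(u)$.*

*Proof.* Each player chooses any two of four resources. The costs are $c_e(x)=3x+\beta_e$, with $\beta=(4,2,0,2)$. The gain of swapping both resources is the sum of the gains of two single swaps. So under any rewards, an unstable configuration has an improving single swap.

Let $T$ consist of $u=(\{1,3\},\{2,4\})$ and $(\{2,4\},\{1,3\})$. At load $(1,1,1,1)$ and without rewards, only a swap of 1 for 3 has positive gain. Hence $T$ is exactly the set of equilibria with this load. Such a swap is available in the other configurations with this load, so a minimizer $s$ of $\Phi$ lies outside $T$.

Let the players use only single swaps. If a swap of $e$ for $f$ would enter $T$, then both players currently hold $e$ and neither holds $f$. The other player can make the same swap with the same gain. This gives a different partition of the four resources into pairs, which is outside $T$. The players can thus avoid $T$ forever. ∎

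We now turn to distinct weights.

### 5.1 Coins with restricted access

In the Game of Coins [15], each miner picks one coin $e$ and earns $H(e)/x_e$ per unit of weight. The designer chooses $H$ subject to $H\ge F$, where $F>0$ is the original reward function. Every sequence of better response steps is finite [5, 15]. This remains true when each miner has its own set of permitted coins, since the restriction only removes steps.

**Proposition 3.** *In the Game of Coins with distinct weights and arbitrary permitted sets, every configuration can be forced from every other.*

*Proof.* We place the miners from heaviest to lightest. Suppose $p$ is not yet on its target coin $b$, and let $x$ be the current load. Choose $\theta>w_p$ below the weights of all heavier miners. Set $\kappa_b=x_b+\theta$, and $\kappa_e=x_e$ for $e\ne b$. Post $H(e)=\Lambda\kappa_e$ if $\kappa_e>0$, and $H(e)=F(e)$ otherwise. Take $\Lambda$ so large that $H\ge F$ and $F(e)/w_q<\Lambda$ for all $e$ and $q$.

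Call $\kappa_e$ minus the load of $e$ the *slack* of $e$. The slacks always sum to $\theta$. While they are nonnegative, every miner earns at least $\Lambda$ per unit, so every step leaves positive slack at its destination. By induction the slacks stay nonnegative, and every mover has weight below $\theta$. Heavier miners therefore stay in place.

The round has a first step, since $p$ gains by moving to $b$. That step enters $b$, the only coin with slack. From then on the slack of $b$ stays below $\theta$, because a step out of $b$ leaves positive slack elsewhere. So the round strictly increases the load of $b$. There are finitely many configurations, so after finitely many such rounds $p$ is on $b$. ∎

### 5.2 Arbitrary strategy sets

We return to the model of Section 2. The slack argument does not apply to general strategies, because a player may overload one resource in order to profit on another. We recover it by first placing the players so that only one move and its reverse can occur.

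**Theorem 3.** *Fix continuous, strictly increasing costs and strategy sets $S_1,\dots,S_n$ such that no strategy in $S_p$ contains another strategy in $S_p$. There is $\varepsilon>0$ such that, for all distinct weights in $[1,1+\varepsilon]$, every configuration can be forced from every other. In particular, temporary rewards move the players from any equilibrium to any other.*

A *transition* is a pair $(p,\{a,b\})$ with $a\ne b\in S_p$. Order the transitions by increasing Hamming distance between $a$ and $b$, then by increasing $w_p$, and then arbitrarily. The first $t$ transitions define a graph on each $S_p$. A *$t$-cell* is a product of connected components of these graphs, one for each player.

For each move $d$, fix a vector $y^d$ that vanishes outside the support of $d$ and satisfies

$$
y^d\cdot d=0,\qquad \|y^d\|_1\le g/4,\qquad y^d\cdot z\ne0\ \text{ for all } z\sqsubseteq d,\ z\notin\{0,d\}.
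$$

Such a vector exists because none of these finitely many $z$ is a multiple of $d$. The following lemma is proved in Appendix A.

**Lemma 2.** *Under the assumptions of Theorem 3, there is $\varepsilon>0$ such that the following holds for all distinct weights in $[1,1+\varepsilon]$. Let $(p,\{a,b\})$ be transition number $t+1$, and let $d=b-a$. Let $\prod_qK_q$ be a $t$-cell with $a\in K_p$ and $b\notin K_p$. Suppose $p$ plays $a$, and every $q\ne p$ plays a strategy that maximizes the inner product with $y^d$ over $K_q$. Then the designer can force a configuration in which $p$ plays $b$ and every $q\ne p$ plays in $K_q$.*

*Proof of Theorem 3.* We show by induction on $t$ that $s'$ can be forced from $s$ whenever both lie in one $t$-cell. The $0$-cells are single configurations, so the base case is trivial.

Let $s$ and $s'$ share a $(t+1)$-cell but not a $t$-cell. Then transition $t+1$ is $(p,\{a,b\})$, with $a$ in the component of $s_p$ and $b$ in the component of $s'_p$. Every other player has the same component in $s$ and $s'$. By the induction hypothesis, we force a configuration in the $t$-cell of $s$ that satisfies the assumptions of Lemma 2. The lemma takes us into the $t$-cell of $s'$, where the induction hypothesis forces $s'$.

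Once all transitions have been added, there is only one cell. ∎

## 6 Discussion

In unit-weight networks, changing anonymous rewards bring myopic players to any optimal flow that the designer can find. This has a price: our rewards roughly refund the congestion costs, and an optimum that is not an equilibrium needs rewards to hold it.

Several questions remain open. We have not determined whether every feasible load can be forced in every unit-weight congestion game; Theorem 1 and Proposition 1 use the structure of the strategy sets to revise the plan. In Theorem 3, $\varepsilon$ depends on the game and may be very small, and we prove no polynomial bound on the number of rounds in Section 5. Finally, our designer sees who moved. It would be useful to know whether polynomially many rounds suffice when only edge loads are visible.

## Appendix A. Reward design: proof of Lemma 2

**Choice of $\varepsilon$.** Let $\mu>0$ be the minimum of $g/4$ and all values $|y^d\cdot z|$, over moves $d$ and vectors $z\sqsubseteq d$ with $z\notin\{0,d\}$. Choose $\eta>0$ with $2m\eta<\mu$. By continuity, choose $\varepsilon>0$ such that

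$$
c_e\big(k+(n+1)\varepsilon\big)-c_e(k)\le\eta\qquad\text{for all } e \text{ and } k=0,\dots,n .
$$

This choice does not depend on the weights.

**The rewards.** Write $y=y^d$, $D^+=b\setminus a$ and $D^-=a\setminus b$. Both sets are nonempty, since neither strategy contains the other. At the start of a round, let $x$ be the load and let $N=\sum_qs_q$ count the users of each resource. Choose $\theta\in(w_p,1+2\varepsilon]$ below the weights of all heavier players, and post

$$
r_e=\begin{cases}c_e(x_e+\theta)+y_e& \text{if } e\in D^+,\\ c_e(x_e)+y_e& \text{if } e\in D^-,\\ \bar r_e(N,d)&\text{otherwise.}\end{cases}
$$

In the first two cases $r_e\ge c_e(1)-g/4>0$, so the rewards are nonnegative.

Every load is within $n\varepsilon$ of the corresponding count, and every $r_e$ is within $\eta$ of $\bar r_e(N,d)+y_e$. Hence the gain of any available move $z$ is at most

$$
\big(\text{its gain with unit weights under }\bar r(N,d)\big)+y\cdot z+2m\eta. \tag{2}
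$$

**The invariant.** We show that throughout the round:

- $\Psi_1$. The count vector is $N$ or $N+d$.
- $\Psi_2$. Player $p$ plays $a$ or $b$, and every $q\ne p$ plays a maximizer of $y$ over $K_q$.
- $\Psi_3$. The load is $x+Xd$ with $0\le X<\theta$, and $X>0$ once a step has been taken.

All three hold initially. Suppose they hold before a step $z$ by a player $q$. Let $d'=d$ if the count vector is $N$, and $d'=-d$ if it is $N+d$.

*The step is $d'$.* If $z\not\sqsubseteq d'$, then Observation 1 and (2) bound its gain by $-g/2+g/4+2m\eta<0$. So $z\sqsubseteq d'$. Suppose $z\ne d'$.

If $q=p$, its new strategy is strictly closer to each of $a$ and $b$ than they are to each other. Then earlier transitions connect $a$ to $b$, contradicting $b\notin K_p$.

If $q\ne p$, the step is an earlier transition, so it stays in $K_q$. By $\Psi_2$ we have $y\cdot z\le0$, and hence $y\cdot z\le-\mu$. By Observation 1 and (2), the gain is at most $-\mu+2m\eta<0$, again a contradiction.

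Thus $z=d'$, which preserves $\Psi_1$.

*The mover is not heavier than $p$.* Define

$$
A(X)=\sum_{e\in D^+}\big(c_e(x_e+X)-c_e(x_e+\theta)\big),\qquad B(X)=\sum_{e\in D^-}\big(c_e(x_e-X)-c_e(x_e)\big).
$$

The function $A$ is strictly increasing with $A(\theta)=0$, and $B$ is strictly decreasing with $B(0)=0$. By $\Psi_3$, both are currently nonpositive. Since $y\cdot d=0$:

- the move $d$ is improving only if $A(X+w_q)<B(X)$, which gives $X+w_q<\theta$;
- the move $-d$ is improving only if $B(X-w_q)<A(X)$, which gives $X-w_q>0$.

In both cases the new value of $X$ lies in $(0,\theta)$, which preserves $\Psi_3$. In both cases also $w_q<\theta$, so $q$ is $p$ or a lighter player.

If $q=p$, it switches between $a$ and $b$. If $q$ is lighter, its transition has the same Hamming distance as $(p,\{a,b\})$ and therefore comes earlier. So $q$ stays in $K_q$, and it remains a maximizer because $y\cdot d=0$. This preserves $\Psi_2$.

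**Termination.** By the two inequalities above and the strict monotonicity of $A$ and $B$, every step strictly decreases $\max\{A(X),B(X)\}$. There are finitely many configurations, so the round ends. It contains at least one step, because initially $A(w_p)<0=B(0)$ and so $p$ gains from $d$. By $\Psi_3$, the round strictly increases the load of every resource in $D^+$.

If $p$ plays $a$ when the round ends, then by $\Psi_2$ the assumptions of the lemma hold again, and we run another such round. The loads on $D^+$ can increase only finitely often. Hence some round ends with $p$ playing $b$ and every $q\ne p$ playing in $K_q$. ∎
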